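# Limits of sequential decomposition for sequential equilibria of repeated games with dependent types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted repeated games with time-varying rewards, in which players hold static, possibly correlated private types and see one another's actions. Backward recursions on beliefs have been proposed for the perfect Bayesian equilibria (PBE) of these games. We ask whether such a recursion can determine which behavior is sustainable in *sequential* equilibrium.

Fix the types, actions, prior, discount factor and a tolerance $\eta$. The task is to tell whether a given opening move occurs in some pure equilibrium or in no $\eta$-equilibrium. For PBE this takes time linear in the horizon $T$. The same holds for sequential equilibrium if there are two players or the prior has full support. We then construct a three-player prior without full support for which, at a suitable fixed discount factor and tolerance, the task for sequential equilibrium is NEXP-complete. With an infinite horizon and eventually periodic rewards it is undecidable. For the same prior, any state that allows continuation equilibria to be exchanged must take $2^{2^{\Omega(T)}}$ values, even when beliefs and continuation rewards are held fixed. These lower bounds concern which behavior can be sustained, not the search for an arbitrary equilibrium.

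## I. Introduction

Recursive methods for dynamic games rest on an exchange property: one continuation equilibrium can replace another that has the same state and the same continuation rewards. This underlies the characterization of equilibrium rewards by Abreu, Pearce and Stacchetti [1], and its extension to hidden states by Cole and Kocherlakota [2].

When players have private types, the natural state is a belief. The authors of [3] and [4] used a common belief to decompose the search for PBE across time when types are independent. Vasal [5] proposed such a recursion for static types with an arbitrary joint law, in order to replace a computation that is doubly exponential in the horizon by a linear number of steps. These recursions seek belief-based equilibria, which need not exist [6].

The other solution concept named in [5] is sequential equilibrium [7]. It requires all off-path beliefs to come from a single sequence of trembles. For independent types, Fudenberg and Tirole [8] expressed this requirement through period-by-period conditions on relative probabilities of types. Battigalli [9] and Kohlberg and Reny [10] showed that conditions of this kind fall short in general game trees. The latter also gave a finite test on the whole tree, implemented in [11]. For explicitly listed trees, it is NP-hard to decide whether a strategy profile belongs to a sequential equilibrium [12]. These results leave open whether a recursive description exists in the model of [5], where actions are public and a fixed finite type profile is the only hidden variable.

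We show that dependence between types can rule out any small recursive description.

- At fixed tolerance, a finite-state recursion decides sustainability in pure strategies for PBE under every prior. It does the same for sequential equilibrium with two players or full support (Theorem 1).
- For one three-player prior, the problem for sequential equilibrium is NEXP-complete, and its infinite-horizon version is undecidable (Theorem 2).
- For that prior, the exchange property requires doubly exponentially many states (Theorem 3).

In our construction, two players store numbers in the orders of their trembles. A third player, whose type is correlated with theirs, compares sums of these numbers. We borrow carrot-and-stick incentives from [13], repeated halving from [14], [15], and a stack encoding from [16].

Section II gives the model and Section III describes consistent beliefs. Section IV contains the theorems and the construction. Remarks and conclusions follow in Sections V and VI. Proofs are in the appendices.

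### A. Notation

Superscripts index players, and $-i$ denotes the players other than $i$. The indicator of an event is $I\{\cdot\}$. Concatenation is written $ha$. The signs $+$ and $-$ are identified with $\pm1$. Distances between distributions are in $\ell_1$.

## II. General model

There are $N$ players with finite type sets $\mathcal X^i$ and finite action sets $\mathcal A^i$. A profile $x$ is drawn once from a rational prior $Q$, under which each individual type has positive probability. Player $i$ learns $x^i$. The *slice* of this type is
$$S(x^i)=\{x^{-i}:Q(x^i,x^{-i})>0\}.$$

In periods $t=1,\dots,T$ the players act simultaneously, knowing the public history $h=a_{1:t-1}$. Player $i$ maximizes the expectation of $\sum_t\delta^{t-1}r_t^i(x,a_t)$. Here $\delta\in(0,1)$ and the rewards are rational, $|r_t^i|\le2$, and rewards are not observed during play. This is the model of [5] with $R_t^i=\delta^{t-1}r_t^i$. We also allow $T=\infty$ with eventually periodic rewards. We call $(N,\mathcal X,\mathcal A,Q,\delta)$ the *frame*.

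An *assessment* consists of strategies $\beta^i(\cdot|h,x^i)$ and beliefs $\mu^i(\cdot|h,x^i)$ on $S(x^i)$. For a history $h$ in period $t$, the reward-to-go is
$$V^i(h,x)=\mathbb E^\beta\Big[\sum_{n\ge t}\delta^{n-t}r_n^i\,\Big|\,h,x\Big].$$
The *value* of an action to type $x^i$ at $h$ is the expectation of $r_t^i(x,a)+\delta V^i(ha,x)$ under $\mu^i$ and $\beta^{-i}$. An assessment is

- *$\eta$-rational* if, for every history and type, each action played with positive probability has value within $\eta$ of the best;
- *Bayesian* if each type starts from $Q(\cdot|x^i)$ and uses Bayes' rule whenever the others' actions have positive probability under its current belief;
- *consistent* if it is a pointwise limit of completely mixed profiles together with their Bayes beliefs. As in [7], $Q$ is not perturbed.

An $\eta$-rational assessment is an *$\eta$-PBE* if it is Bayesian, and an *$\eta$-sequential equilibrium* if it is consistent. By the one-shot deviation principle [17], $\eta=0$ gives the usual notions.

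**Definition 1 (Sustainability).** Fix a frame and $\eta>0$. An instance lists the rewards and names a type and an action.

- It is a *yes-instance* if that type takes that action in period 1 of some pure sequential equilibrium.
- It is a *no-instance* if the type gives that action probability zero in period 1 of every $\eta$-sequential equilibrium, pure or mixed.

The problem SE is to distinguish the two cases. The problem PB is defined in the same way with PBE.

## III. Structural results

The first lemma is known (see [7], [18]). Appendix A gives a short proof.

**Lemma 1.** *For finite $T$, an assessment is consistent if and only if it is the limit, as $\varepsilon\downarrow0$, of profiles with action probabilities proportional to $b\,\varepsilon^{o}$. Each tuple $(i,h,x^i,a^i)$ has its own coefficient $b>0$ and order $o\ge0$. The order is zero exactly when $\beta^i(a^i|h,x^i)>0$, and then $b$ equals this probability.*

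The *level* $e^i(h,x^i)$ is the sum of the orders of player $i$'s actions along $h$. The *weight* $w^i(h,x^i)$ is the product of their coefficients. Then
$$\mu^i(x^{-i}|h,x^i)\ \propto\ Q(x)\prod_{j\ne i}w^j(h,x^j)\tag{1}$$
on the minimizers of $\sum_{j\neq i}e^j(h,x^j)$ over $S(x^i)$, and the belief is zero elsewhere.

Call $Q$ *rectangular* if every slice is a product set. This holds if $N=2$, if types are independent, or if $Q$ has full support. For such priors the minimization in (1) separates across players, so only the ordering of each player's levels matters.

A *pure prescription* $\gamma$ assigns an action to each type of each player.

**Lemma 2.** *Fix a frame and $\zeta>0$. Read "valid" throughout as "Bayesian", or, if $Q$ is rectangular, throughout as "consistent". There are a finite set $Z$, an initial state $z_1$, beliefs $\mu_z$ for $z\in Z$, and for each $(z,\gamma)$ a set of admissible successor families $(z_a)_{a\in\mathcal A}$, such that for every pure profile $\beta$:*

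*(a) every admissible labeling of the histories by states, starting from $z_1$, gives valid beliefs for $\beta$;*

*(b) if $T$ is finite, any valid beliefs for $\beta$ are within $\zeta$, at every history and type, of those given by some such labeling.*

The proof is in Appendix B.

## IV. Sequential equilibria with dependent types

### A. Backward recursion

Put $B=2/(1-\delta)$ and $\zeta=\eta/(8B)$, and take $Z$ from Lemma 2. Let $\mathcal V$ be the finite set of tables $(V^i(x))_{i,x}$ whose entries are multiples of $\zeta$ in $[-B,B]$.

1. Set $\mathcal W_{T+1}=Z\times\{0\}$.
2. For $t=T,\dots,1$, put $(z,V)$ in $\mathcal W_t$ if there are a pure prescription $\gamma$ and pairs $(z_a,V_a)\in\mathcal W_{t+1}$, with $(z_a)$ admissible, for which $q^i(x,a)=r_t^i(x,a)+\delta V_a^i(x)$ satisfies:
   - $|V^i(x)-q^i(x,\gamma(x))|\le2\zeta$ for all $i$ and $x$;
   - no type raises the $\mu_z$-expectation of $q^i$ by more than $\eta/2$ by departing from $\gamma$.
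3. Accept if step 2 succeeds at $t=1$ and $z=z_1$ with a prescription containing the named move.

**Theorem 1.** *Fix a frame and $\eta>0$. The recursion solves PB in $O(T)$ arithmetic operations. If $Q$ is rectangular, it solves SE within the same bound. In both cases the infinite-horizon problem is decidable.*

The proof is in Appendix C.

### B. Lower bounds

**Theorem 2.** *There are a three-player frame and a constant $\eta>0$ such that:*

*(a) finite-horizon SE is NEXP-complete as a promise problem, and no algorithm solves it in time $2^{o(T)}$, even with rewards from a fixed finite set;*

*(b) infinite-horizon SE, with eventually periodic rewards, is undecidable.*

The *graft* of $\beta'$ onto $\beta$ at $h$ is the profile that follows $\beta'$ at $h$ and its descendants, and $\beta$ elsewhere.

**Theorem 3.** *For the same frame and $\eta$ there is $\kappa>0$ with the following property. For every large $T$ there are a game of horizon $T$, a history $h$, and at least $2^{2^{\kappa T}}$ pure sequential equilibria such that:*

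*(a) they have the same beliefs and the same rewards-to-go at $h$, and they are generated by trembles with the same limits of $P(h|x)/P(h|x')$ for all $x,x'$;*

*(b) no graft of one onto another at $h$ is the strategy profile of an $\eta$-sequential equilibrium, whatever beliefs are attached to it.*

Both theorems are proved in Appendix E, using the following construction.

### C. Construction

**1) Schedules.** Let $D=\{0,\dots,d\}$, where the constant $d$ is fixed in Appendix E. A *vector* is an element $u\in\mathbb R^D$ with $u_0=0$. For vectors $u,v$ and a pair $p=(j,k)\in D^2$, write $\lambda(p)=u_j+v_k$. A *test* is a triple $m=(p_1,p_2,p_3)$ in $M=(D^2)^3$. The pair $(u,v)$ *passes* it if
$$\min\{\lambda(p_1),\lambda(p_2)\}\le\lambda(p_3).$$

A *schedule* is a sequence $G_1,\dots,G_L$ of subsets of $M$. Let $u^\emptyset$ have coordinate 1 equal to 1 and all other coordinates zero. A *solution* assigns a vector $u^\sigma$ to each sign string $\sigma$ of length at most $L$ that begins with $-$. For each such string $\sigma s$, of length $k$ and with last sign $s$, we require
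$$s\,u_2^{\sigma s}\ge0,\qquad (u^{\sigma s},u^\sigma)\text{ passes every test in }G_k.\tag{2}$$

**2) The frame.** Players 1 and 2 have types $D\cup\{*\}$ and actions $\{0,+,-,\circ\}\cup M$. Player 3 has types $M$ and actions $\{0,+,-\}$. The prior is uniform on the profiles $(x^1,x^2,(p_1,p_2,p_3))$ with
$$(x^1,x^2)\in\{p_1,p_2,p_3,(*,*)\}.$$
So if player 1 or 2 has type $*$, it knows that the other does too. Set
$$\delta=\frac1{100|M|},\qquad\eta=\frac\delta{10}.$$

**3) The rewards.** A schedule of length $L$ defines a game with $T=L+1$. Player 1 is the *mover* in odd periods and player 2 in even periods. The other of the two is the *receiver*. Let $\tau_t$ swap the entries of a pair when $t$ is odd and be the identity when $t$ is even. Thus $\tau_t(x^1,x^2)$ lists the receiver's type first. We apply $\tau_t$ to triples entrywise.

For a sign $s$, let $K_k(m,s)=\{p_1,p_2\}$ if $m\in G_k$, and $K_k(m,s)=\{p_1,p_2,p_3\}$ otherwise. The one exception is $m_0=((2,0),(0,0),(0,0))$, a test that is always passed. For it we put
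$$K_k(m_0,+)=\{(0,0)\},\qquad K_k(m_0,-)=\{(2,0)\}.$$
Let $\operatorname{val}(a)=a$ if $a$ is a sign, and $\operatorname{val}(a)=0$ otherwise. Let $c_1=\delta/2$, $c_T=0$, and $c_t=3\delta/2$ for $1<t<T$.

| Player and type | Own action | Reward $r_t$ |
|---|---|---|
| Mover, type in $D$ | $a$ | $-I\{a\ne0\}$ |
| Mover, type $*$ | $0$ | $-1$ |
| Mover, type $*$ | $\circ$ | $0$ |
| Mover, type $*$ | $m\in M$ | $50\delta-I\{x^3=m\}$ |
| Mover, type $*$ | sign $s$ | $-c_t-I\{a^3\ne s\}$ |
| Receiver | $a$ | $\operatorname{val}(\text{mover's action})-I\{a\ne0\}$ |
| Player 3, $t=1$ | $a^3$ | $I\{a^3=+\}+I\{a^1=+\}$ |
| Player 3, $t\ge2$ | $0$ | $0$ |
| Player 3, $t\ge2$ | sign $s$ | $I\{\tau_t(x^1,x^2)\in K_{t-1}(\tau_tx^3,s)\}-\frac14$ |

As the only exception, type 1 of player 2 receives $-I\{a^2\ne\circ\}$ in period 1.

The idea is as follows. A sign is costly for the mover. In intermediate periods it is played only if it may be rewarded by $+$ next period and if playing $\circ$ instead may be punished by $-$. Both responses are again signs, so the obligation spreads over a binary tree of histories. Each sign also needs the agreement of every type of player 3, which enforces (2).

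**Lemma 3.** *(a) If the schedule has a solution, some pure sequential equilibrium has type $*$ of player 1 open with $+$.*

*(b) If this move has positive probability in some $\eta$-sequential equilibrium, the schedule has a solution.*

The proof is in Appendix D.

## V. Remarks

**Remark 1.** Two PBE with the same beliefs and rewards-to-go at $h$ can always be grafted, since Bayes' rule and the one-shot inequalities are unaffected. By Theorem 3, any state whose equality permits grafting of sequential equilibria takes $2^{2^{\Omega(T)}}$ values. For pure equilibria this is tight up to the constant in the top exponent, as there are only $2^{2^{O(T)}}$ pure profiles.

**Remark 2.** In the constructed yes-instances, player 3 can earn at least $5/4-3\delta$ in sequential equilibrium, because $(*,*)$ has probability at least $1/4$. In the no-instances it earns at most $1+3\delta$. Approximating a player's best sequential-equilibrium reward within $1/20$ is therefore NEXP-hard, and no algorithm does it for infinite horizons.

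**Remark 3.** Changing each $r_t^i$ by at most $\eta(1-\delta)/2$ moves action values by at most $\eta/2$. So in a no-instance the move is absent from the sequential equilibria of all such nearby games. We make no claim for weaker approximations that allow very bad actions to have small positive probability.

## VI. Conclusion

At fixed tolerance, a finite-state recursion decides which opening moves pure PBE can sustain in the model of [5]. It does the same for sequential equilibrium with two players or full support. With three players and an arbitrary prior, no efficient method can do so. We have not settled the cost of finding an arbitrary sequential equilibrium, the case of time-invariant rewards, or exactly which non-rectangular priors are hard.

## Appendix A (Proof of Lemma 1)

Sufficiency is immediate, and it also holds for $T=\infty$.

For necessity, let $y_k$ list the logarithms of the action probabilities in the $k$th approximating profile. Consider the following finitely many linear forms in $y_k$: the coordinates, and the differences of log-likelihoods of two profiles in a slice at a history. Pass to a subsequence along which each form converges in $[-\infty,\infty]$.

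Let $\Phi$ be the linear map made of the forms with finite limits, and let $y_k'$ be the projection of $y_k$ onto $(\ker\Phi)^\perp$. Since $\Phi$ is injective on that subspace, $y_k'$ converges to some $y'$. Put $b=\exp y'$, and $o=y_k'-y_k$ for one large $k$.

The forms in $\Phi$ vanish at $o$ and take their limiting values at $y'$. Every other form has, at $o$, the sign opposite to its limit. Hence all the forms have the same limits along $y'+o\log\varepsilon$ as along $y_k$. These limits determine the assessment. ∎

## Appendix B (Proof of Lemma 2)

We need a rounding rule. It is the familiar Ehrenfeucht–Fraïssé strategy for linear orders.

**Lemma 4.** *Given $n$ and $\zeta'>0$, there are a finite set $\Gamma$ of positive rationals and a rule replacing any list $w_1,w_2,\dots$ of at most $n$ positive numbers by elements $w_j'\in\Gamma$, such that:*

- *$w_j'$ depends only on $w_1,\dots,w_j$;*
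- *an initial run of equal numbers is replaced by ones;*
- *on every nonempty set of indices, the two normalized lists are within $\zeta'$.*

*Proof.* Take a small rational $\theta>0$ and a large integer $C$. Let $k_j=\lfloor\log_{1+\theta}w_j\rfloor$ and $C_j=2^{n-j}C$, and let $\langle\cdot\rangle_j$ denote truncation to $[-C_j,C_j]$. Put $k_1'=0$. For $j>1$ choose $a<j$ with $k_a$ nearest to $k_j$, and put $k_j'=k_a'+\langle k_j-k_a\rangle_j$.

We claim that differences among the first $j$ entries of $k$ and of $k'$ agree after applying $\langle\cdot\rangle_j$. For the induction step, assume by symmetry that $\rho=k_j-k_a\ge0$. Let $\rho'=\min(\rho,C_j)$. For $l<j$ let $E=k_l-k_a$ and $E'=k_l'-k_a'$. By the choice of $a$, $E>0$ implies $E\ge2\rho$. There are two cases.

- If $|E|\ge2C_j$, the same holds for $E'$ with the same sign. Then $E-\rho$ and $E'-\rho'$ both have that sign and modulus at least $C_j$.
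- If $|E|<2C_j$, then $E'=E$. Either $\rho'=\rho$, or $\rho>C_j$. In the latter case $E\le0$, and both differences are at most $-C_j$.

This proves the claim. Put $w_j'=(1+\theta)^{k_j'}$, and note that $|k_j'|\le2^nC$. Each ratio $w_l/w_j$ is either preserved within a factor $1+\theta$, or lies beyond $(1+\theta)^{\pm(C-1)}$ on the same side before and after rounding. A normalized entry equals $1/\sum_l(w_l/w_j)$, so small $\theta$ and large $C$ suffice. ∎

*Bayesian beliefs.* Under a pure profile, Bayes' rule restricts a belief to a subset and renormalizes it. Let a state list one belief for each type. Each belief is either a normalized restriction of the type's initial belief or a normalized vector with entries in $\Gamma\cup\{0\}$. A successor family is admissible if it obeys Bayes' rule whenever that applies. This gives (a).

For (b), apply Lemma 4 to the positive entries of each belief adopted after a zero-probability observation. Use restrictions of the rounded belief until the next such observation.

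*Consistent beliefs, rectangular prior.* A state gives each player a weak ordering of its types and a weight in $\Gamma$ for each type. Initially all types are tied and have weight 1. Since slices are products, these data define beliefs by (1).

A successor family is admissible if player $i$'s part of $z_a$ depends only on $a^i$, and the old and new orderings are induced by some real vectors $e,e'$ such that:

- types prescribed $a^i$ have $e'=e$ and keep their weights;
- all other types have $e'>e$.

If such an $e'$ exists for one $e$ inducing the old ordering, it exists for every such $e$, by applying an increasing bijection of $\mathbb R$. We can therefore choose levels successively down the tree. Their increments and the ratios of weights are orders and coefficients as in Lemma 1. This proves (a).

For (b), take levels and weights from Lemma 1. Along a path, a type keeps both until it takes an unprescribed action, when its level strictly increases. So each numerical level of player $i$ is entered at most $|\mathcal X^i|$ times along the path. Apply Lemma 4 to the weights of these entrants in order of arrival, breaking ties in a fixed way. The resulting labeling is admissible.

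Within any set of types on a common level, the normalized weights change by at most $\zeta'$. Since $Q$ is positive on slices, the beliefs (1) change by at most $\zeta$ when $\zeta'$ is small enough. ∎

## Appendix C (Proof of Theorem 1)

In a yes-instance, label the pure equilibrium by Lemma 2(b), and round its rewards-to-go toward zero to multiples of $\zeta$. The first condition in step 2 then holds. A deviation gains at most $2B\zeta+2\zeta<\eta/2$, so the second holds too. The recursion accepts.

Conversely, suppose it accepts. Following the witnesses forward gives a pure profile containing the move, and its beliefs are valid by Lemma 2(a). The true rewards-to-go differ from the tables by at most $2\zeta/(1-\delta)=B\zeta$. A deviation thus gains at most $\eta/2+2B\zeta\le\eta$. So the instance is not a no-instance.

For $T=\infty$, start the recursion from $Z\times\mathcal V$ at a late period $n$. The resulting finite sets decrease with $n$, and their limits satisfy the recursion. The limits are computed by iterating over one cycle of the rewards until nothing changes. The first argument, applied to truncations, shows that a yes-instance is accepted for every $n$. The second argument applies unchanged to the limits. ∎

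## Appendix D (Proof of Lemma 3)

Rewards-to-go are bounded by 3 in absolute value, so the continuation terms of two actions differ by at most $6\delta$. Hence in an $\eta$-rational assessment,
$$\text{each action used has expected current reward within }7\delta\text{ of the best.}\tag{3}$$
In particular, receivers and types in $D$ always play 0, except that type 1 of player 2 opens with $\circ$. These actions are optimal whatever the continuation.

Define the *chain histories* $h_\sigma$ as follows. Let $h_-=(\circ,0,+)$. Suppose $\sigma$ has last sign $s$ and length less than $L$. To obtain $h_{\sigma+}$ or $h_{\sigma-}$, append to $h_\sigma$ a period in which the receiver plays 0, player 3 plays $s$, and the mover plays $s$ or $\circ$, respectively.

For a history $h$ with given levels, define two vectors by
$$u(h)_j=e^{\rm rec}(h,j)-e^{\rm rec}(h,0),\qquad v(h)_j=e^{\rm mov}(h,j)-e^{\rm mov}(h,0).$$
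The level of a pair $(x^1,x^2)$ means the sum of the two levels.

### Part (b)

Take levels from Lemma 1. Suppose type $\tau_tm$ of player 3 uses a sign $s$ at a history $h$ in period $t\ge2$. By (3), the event in its reward has positive probability. By (1), for $(u,v)=(u(h),v(h))$,
$$\text{the minimum of }\lambda\text{ on }\{p_1,p_2,p_3\}\text{ is attained in }K_{t-1}(m,s).\tag{4}$$

Call $h$ *$s$-live* if the mover's type $*$ plays $s$ there with positive probability. The probabilities below are those of this type.

*Step 1: live histories pass the tests.* Let $h$ be $s$-live, with $t\ge2$. Comparing $s$ with $\circ$ in (3) gives $P(a^3\ne s)\le7\delta$. Comparing $s$ with $m$ gives $P(x^3=m)\ge43\delta$ for every $m$. So every type of player 3 plays $s$ with positive probability. By (4), $(u(h),v(h))$ passes all tests in $G_{t-1}$. Applying (4) to $m_0$ gives $s\,u(h)_2\ge0$.

*Step 2: liveness spreads.* Let $h$ be $s$-live in period $t<T$. Let $h'$ and $h''$ be its children in which the receiver plays 0, player 3 plays $s$, and the mover plays $s$ and $\circ$, respectively. Let $g(\cdot)\in[-1,1]$ be the expectation of $\operatorname{val}$ of the action of the mover's type $*$ at a history. Put $\Delta=g(h')-g(h'')$ and $\alpha=P(a^3\ne s)$.

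The present mover is the next receiver. Comparing its values for $s$ and $\circ$ gives
$$-\eta\le-c_t-\alpha+\delta\big((1-\alpha)\Delta+2\alpha\big)+6\delta^2.$$
Therefore
$$(1-\alpha)\Delta\ge c_t/\delta-0.16.\tag{5}$$
For $t\ge2$ this forces $\Delta>1$. Hence $g(h')>0>g(h'')$, so $h'$ is $+$-live and $h''$ is $-$-live.

*Step 3: the first period.* The empty history is $+$-live by assumption, so (5) gives $\Delta>0$. At $h'=(+,0,+)$ the pair $(*,*)$ has level zero, while all pairs in $D^2$ have positive level. Every type of player 3 is thus sure of $(*,*)$ and plays 0. By Step 1, $h'$ is not live for either sign, and $g(h')=0$. Hence $h_-$ is $-$-live. By Step 2, every $h_\sigma$ is live for the last sign of $\sigma$.

At $h_-$, type 1 of player 2 has some level $\ell>0$, and the other types of player 2 have level zero. So $v(h_-)=\ell u^\emptyset$. In later periods a receiver's action 0 has order zero, so $v(h_{\sigma s})=u(h_\sigma)$. The conditions (2) are homogeneous. Therefore
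$$u^\sigma=u(h_\sigma)/\ell\tag{6}$$
is a solution.

### Part (a)

Let $U\ge1$ bound the absolute values of all entries in a solution. Call a history *ordinary* if it is neither empty nor a chain history. We define strategies and orders together, forward in time, and take beliefs from (1).

*Strategies.* Receivers and types in $D$ act as described after (3). Player 3 and the mover's type $*$ play $+$ at the empty history, and the last sign of $\sigma$ at $h_\sigma$. At ordinary histories they maximize expected current reward, with a fixed tie-breaking rule. There player 3's choice is determined first, as its reward does not depend on the mover's action.

*Orders.* All coefficients are 1. Every unprescribed action has order 1, with three exceptions.

1. If the mover's action in period $t$ is the one leading to a chain history $h_\sigma$, its order for type $j\in D$ is chosen to make the new level $3Ut+u_j^\sigma$. This order is positive, since the old level is at most 1 when $t\le2$, and at most $3U(t-2)+U$ otherwise.
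2. The opening action $\circ$ of type $*$ of player 1 has order $6UT$.
3. At an ordinary history, each nonzero action of a mover's type in $D$ has order 2 plus the current level of $(*,*)$.

The assessment is consistent by Lemma 1. At chain histories, pairs in $D^2$ have levels below $6UT$, so player 3 gives $(*,*)$ probability zero. Also $(u(h_{\sigma s}),v(h_{\sigma s}))=(u^{\sigma s},u^\sigma)$. It remains to check the incentives of player 3 and of the mover's type $*$.

*Player 3.* In period 1, the action $+$ has a current advantage of 1, so it is optimal. In later periods its action does not affect its own continuation reward, for any profile that it considers possible:

- If $(x^1,x^2)\in D^2$, the others play 0 from now on. Its future belief is its present belief conditioned on $D^2$, and all future histories are ordinary.
- If $(x^1,x^2)=(*,*)$, the history is ordinary and the mover takes a nonzero action. Player 3 is then sure of $(*,*)$ and earns 0 in every later period.

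So maximizing current reward is optimal, which settles ordinary histories.

Consider a chain history with last sign $s$. After applying $\tau_t$, the belief of type $\tau_tm$ is uniform on the minimizers of $\lambda$ in $\{p_1,p_2,p_3\}$. By (2), $K_{t-1}(m,s)$ has probability at least $1/3$, and at least the probability of $K_{t-1}(m,-s)$. Hence $s$ is optimal.

*The mover's type $*$ at an ordinary history.* Action 0 loses 1 against $\circ$, so it is not optimal. After any nonzero action, exception 3 makes player 3 sure of $(*,*)$ for the rest of the ensuing play. All its types then play 0, and no later mover plays a sign. Later beliefs about $x^3$, and hence later rewards, do not depend on which nonzero action was taken. So maximizing current reward is optimal.

*The mover's type $*$ at the empty history or a chain history.* All types of player 3 have acted alike and as prescribed, so each has probability $100\delta$. The prescribed sign $s$ earns $-c_t\ge-3\delta/2$. Every action other than $s$ and $\circ$ earns at most $-50\delta$, so it is worse. It remains to compare $s$ with $\circ$.

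- For $1<t<T$, the next mover answers $s$ with $+$ and $\circ$ with $-$. The advantage of $s$ is at least $-3\delta/2+2\delta-6\delta^2>0$.
- For $t=1$, player 3 is sure of $(*,*)$ after $+$, so the next mover plays no sign. After $\circ$ it plays $-$. The advantage is at least $-\delta/2+\delta-6\delta^2>0$.
- For $t=T$, both actions earn 0. ∎

## Appendix E (Proofs of Theorems 2 and 3)

### Programming with schedules

View the coordinates of a vector as registers, with $v$ the old contents and $u$ the new. Each instruction below is one step of a schedule. A target $j$ is never 0, 1 or 2. The step also imposes $u_i=v_i$ for every register $i$ other than 2 and the target. Since $u_0=v_0=0$, all these requirements are conjunctions of tests.

| Instruction | Requirement |
|---|---|
| guess $j$ | none |
| subtract | $u_j+v_l=v_k$ |
| minimum | $u_j\le v_k$, $\ u_j\le v_l$, $\ \min(v_k,v_l)\le u_j$ |
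| read $j$ | $u_j=u_2$ |
| assert | $v_k\le0$ |

Registers 0 and 1 hold the constants 0 and 1. A *condition* is an and/or combination of weak linear inequalities with integer coefficients. It can be written as $F\le0$, with $F$ built from subtraction and minimum. So any fixed condition can be asserted using a bounded number of steps and spare registers.

Outside read steps a solution may take $u_2=0$, so the sign of the step is irrelevant. We follow each read by asserting that the register lies in $\{-1,1\}$. By (2), it then equals the sign of the read step.

Let $Y,Y'$ be tuples of registers. A *halving round* does the following:

1. Guess a tuple $Y''$.
2. Read a sign.
3. Replace $(Y,Y')$ by $(Y,Y'')$ if the sign is $+$, and by $(Y'',Y')$ if it is $-$.

The replacement is made by guessing the new pair, asserting a condition, and copying.

For a condition $P$, consider $n$ halving rounds followed by the assertion of $P(Y,Y')$. Each midpoint is chosen before the sign is read. By induction on $n$, this block can be completed if and only if there is a sequence
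$$Y=Y_0,Y_1,\dots,Y_{2^n}=Y'\quad\text{with }P(Y_{k-1},Y_k)\text{ for all }k.\tag{7}$$
More precisely, fix all signs outside read steps to be $+$. In any solution, the $2^n$ remaining branches end, in order, with the consecutive pairs of such a sequence. Conversely, every such sequence arises from a solution in this way.

The three programs below use a fixed finite list of conditions. Choose $d$ large enough for all of them. This fixes the frame.

### Proof of Theorem 2

We use two-stack machines over the alphabet $\{1,3\}$, which simulate Turing machines with polynomial overhead. Encode a stack $\omega_1\omega_2\cdots$, top first, by $y=\sum_k\omega_k4^{-k}\in[0,1)$. Then:

- pushing $a$ is the condition $4y'=a+y$;
- popping $a$ is $y'=4y-a$ together with $0\le y'\le1$;
- emptiness is $y=0$.

On the code of a stack, the pop condition can be met exactly when the top symbol is $a$. Encode a configuration by its state number and its two stacks. A fixed machine then has a condition $\operatorname{Step}(Y,Y')$ with this property: if $Y$ codes a configuration, the condition holds exactly when $Y'$ codes a successor.

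*Hardness in (a).* Take the bounded halting language for nondeterministic machines, with the time bound in binary. It is NEXP-hard, and every language in $\mathrm{NTIME}(2^{O(n)})$ reduces to it in polynomial time with linear growth in length. Fix a nondeterministic two-stack machine for it that accepts each member of length $n$ within $2^{cn}$ steps. Let accepting configurations repeat.

Given an input, use the following program.

1. Load the initial configuration into $Y$, using $O(n)$ pushes.
2. Guess $Y'$ and assert that its state is accepting.
3. Perform $cn$ halving rounds and assert $\operatorname{Step}(Y,Y')$.

By (7), this schedule has a solution exactly when the input is accepted. Lemma 3 turns it into a yes-instance or a no-instance accordingly, with $T=O(n)$ and rewards from a fixed finite set. An algorithm with time $2^{o(T)}$ would put $\mathrm{DTIME}(4^n)$ inside $\mathrm{DTIME}(2^n)$, contrary to the time hierarchy theorem.

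*Membership in (a).* Fix a finite partition of $\mathbb R$ into intervals with rational endpoints, fine on a large bounded range. Guess:

- a pure profile containing the move;
- the support of every belief;
- for any two profiles in a support, the interval containing the difference of their total log-weights.

By Lemma 1 and (1), realizing these guesses is a system of weak and strict linear inequalities in the orders and log-coefficients. Its size is $2^{O(T)}$. Find a solution if there is one, compute the resulting gains from one-shot deviations within $\eta/8$, and accept if all are at most $\eta/2$.

Acceptance exhibits an $\eta$-sequential equilibrium containing the move. In a yes-instance, the correct guesses force beliefs within $\eta/(8B)$ of the true ones, provided the partition was chosen fine enough. Gains are then at most $\eta/4$, and the machine accepts.

*Part (b).* Fix a deterministic two-stack machine with an undecidable halting problem, whose halting configurations have no successor. Load the input, and then repeat forever: guess $Y'$, assert $\operatorname{Step}(Y,Y')$, and copy $Y'$ to $Y$. With $c_t=3\delta/2$ for all $t\ge2$, the resulting rewards are eventually periodic.

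If the machine halts, some finite prefix of the schedule has no solution. The proof of Lemma 3(b) applies to the infinite game, with Lemma 1 used on a long enough truncation. So we have a no-instance.

If the machine does not halt, every prefix has a solution. Lemma 3(a) gives pure sequential equilibria with the opening move $+$, in finite games whose rewards agree with the infinite game before their last period. Take a pointwise convergent subsequence. Its limit is pure, and it is consistent by a diagonal choice of approximating profiles. Discounting preserves the one-shot inequalities in the limit. So we have a yes-instance. ∎

### Proof of Theorem 3

Use the following program.

1. Guess a register $\xi$. Then take one step that only copies registers.
2. Set $(y,y')=(\xi,0)$ and perform $n$ halving rounds.
3. Compute $f=4y-y'-2$ and assert $f\in\{-1,1\}$. Let $L_0$ be the number of steps so far.
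4. Append $G_{L_0+1}=\emptyset$ and $G_{L_0+2}=M$. These two steps can be met with zero vectors.

The horizon is $O(n)$. Inserting more copying steps gives every large horizon $T$, with $n=\Omega(T)$.

For $\omega\in\{1,3\}^{2^n}$ put $y_k=\sum_{j>k}\omega_j4^{k-j}$. Then $4y_{k-1}-y_k=\omega_k$ and $y_{2^n}=0$. By (7) there is a solution with $\xi=y_0$ in which the $k$th branch has $f=\omega_k-2$. Let $\beta_\omega$ be the equilibrium built from it in Appendix D, and let $h=h_{-+}$.

*Part (a).* All tremble coefficients are 1, so the limits of $P(h|x)/P(h|x')$ lie in $\{0,1,\infty\}$. The frame allows only a constant number of patterns of these limits. Keep the strings $\omega$ with the most frequent pattern. There are $2^{2^{\Omega(T)}}$ of them, and their beliefs at $h$ agree.

Their rewards-to-go agree as well. Under $(*,*)$, play from $h$ follows chain histories, where actions do not depend on $\omega$. Under a pair in $D^2$, players 1 and 2 play 0 throughout. Player 3 plays $+$ at $h$, and thereafter maximizes current reward against its unchanged belief.

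*Part (b).* Suppose the graft of $\beta_{\omega'}$ onto $\beta_\omega$ at $h$ is the profile of an $\eta$-sequential equilibrium. It opens with $+$, so its levels give a solution by (6). In this solution $\xi$ has a single value, shared by the subtrees at $h_{--}$ and $h_{-+}$.

Let $h_\sigma$, with $\sigma$ of length $L_0$, end the $k$th branch below $h_{--}$. Append two periods in which everyone plays 0. This gives an ordinary history in period $T$. It has the same receiver as $h_\sigma$ and the same levels for types in $D$, under any trembles supporting the graft or $\beta_\omega$. In this period player 3's reward refers to $G_{L_0+2}=M$.

Take the test $u_f\ge0$ if $\omega_k=3$, and the test $u_f\le0$ if $\omega_k=1$. It is passed in $\beta_\omega$, so the corresponding type of player 3 plays a sign at this history. It does the same in the graft. By (4), the graft's solution passes the same test at $\sigma$. Since $f\in\{-1,1\}$, it has $f=\omega_k-2$ there.

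This holds for every $k$, so (7) gives $\xi=\sum_k\omega_k4^{-k}$. The same argument below $h_{-+}$ gives $\xi=\sum_k\omega_k'4^{-k}$. Hence $\omega=\omega'$. In particular, distinct strings give distinct equilibria. ∎

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[2] H. Cole and N. Kocherlakota, "Dynamic games with hidden actions and hidden states," *J. Econ. Theory*, vol. 98, 2001.

[3] D. Vasal, A. Sinha, and A. Anastasopoulos, "A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] Y. Ouyang, H. Tavafoghi, and D. Teneketzis, "Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition," *IEEE Trans. Autom. Control*, vol. 62, 2017.

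[5] D. Vasal, "Sequential decomposition of repeated games with asymmetric information and dependent states," arXiv preprint, 2018.

[6] D. Tang, V. Subramanian, and D. Teneketzis, "Information compression in dynamic games," arXiv:2407.12318, 2024.

[7] D. Kreps and R. Wilson, "Sequential equilibria," *Econometrica*, vol. 50, 1982.

[8] D. Fudenberg and J. Tirole, "Perfect Bayesian equilibrium and sequential equilibrium," *J. Econ. Theory*, vol. 53, 1991.

[9] P. Battigalli, "Strategic independence and perfect Bayesian equilibria," *J. Econ. Theory*, vol. 70, 1996.

[10] E. Kohlberg and P. Reny, "Independence on relative probability spaces and consistent assessments in game trees," *J. Econ. Theory*, vol. 75, 1997.

[11] M. Graf, T. Engesser, and B. Nebel, "Symbolic computation of sequential equilibria," in *Proc. AAMAS*, 2024.

[12] K. A. Hansen, P. B. Miltersen, and T. B. Sørensen, "The computational complexity of trembling hand perfection and other equilibrium refinements," in *Proc. SAGT*, 2010.

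[13] D. Abreu, "Extremal equilibria of oligopolistic supergames," *J. Econ. Theory*, vol. 39, 1986.

[14] W. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, 1970.

[15] M. Fischer and M. Rabin, "Super-exponential complexity of Presburger arithmetic," *SIAM–AMS Proc.*, vol. 7, 1974.

[16] H. Siegelmann and E. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[17] E. Hendon, H. J. Jacobsen, and B. Sloth, "The one-shot-deviation principle for sequential rationality," *Games Econ. Behav.*, vol. 12, 1996.

[18] A. McLennan, "Justifiable beliefs in sequential equilibrium," *Econometrica*, vol. 53, 1985.
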